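# First-order dominance between piecewise polynomial densities: a bivariate checking algorithm and trivariate undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract** First-order dominance between continuous multivariate distributions can be assessed on a grid, but no general rule says how fine the grid must be. We determine when an exact check is possible for densities that are piecewise polynomial on a rectangular partition, with rational data. In the bivariate case, we show that the largest violation of dominance occurs at a lower set whose boundary has a computably bounded number of simple pieces. Together with a known algorithm for one-dimensional periods, this gives an exact checking algorithm. In three or more dimensions, we prove that no checking algorithm exists. This holds even if one density is uniform on the cube and the other has any prescribed finite smoothness, bounded degree, and a bounded number of pieces. For these densities, a sufficient grid size is therefore computable if and only if there are at most two dimensions.

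**Keywords** Multivariate first-order dominance · Usual stochastic order · Checking algorithm · Undecidability · Discretization

**Mathematics Subject Classification** 60E15 · 03D35 · 14P10 · 90C60

## 1 Introduction

Stochastic dominance allows distributions of income, health, or returns to be ranked without agreement on a utility function (see, e.g., [1,19]). Its basic form is *first-order dominance*, also called the usual stochastic order. A distribution $f$ dominates $g$ if every bounded non-decreasing utility function has at least as high an expectation under $f$ as under $g$. Equivalently, $f$ gives no more probability than $g$ to any lower set of outcomes, or $g$ arises from $f$ by moving mass downwards [8,10].

For finitely many outcomes, checking dominance is a network flow problem [14]. Range and Østerdal [15] solve the bivariate case in linear time and ask how far efficient checking extends to more dimensions. Progress on maximum flow has since narrowed the gap. For masses with a polynomially bounded common denominator, a grid of any fixed dimension can be checked in almost-linear time [3], and even in near-linear expected time [21]. See [4] for real-valued data.

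Much less is known for continuous distributions. Exact criteria exist for particular families, such as normal distributions [13], and optimal transport provides tractable relaxations [11,17]. For general bivariate densities, Range and Østerdal [15, Sect. 5] propose to check a fine discretization. Their example shows dominance on grids of size up to $16\times16$, but not on grids of size $32\times32$ and above. A failure on some grid disproves dominance, whereas a success proves nothing about finer grids. This raises the question of when the refinement can stop and, more generally, whether any finite procedure can establish dominance.

We answer this question in every dimension for piecewise polynomial densities on rectangular partitions with rational data. The class includes histograms, tensor-product splines, and Bernstein densities. Every rational rectangle has a rational probability, so each grid check can be carried out exactly. Our main result is that *dominance between such densities is decidable in two dimensions and undecidable in three or more*. We are not aware of an earlier result of either kind for the usual stochastic order.

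The positive half (Theorems 1 and 2) rests on a bound for the number of pieces in the boundary of an optimal lower set. The closest earlier result is Sussmann's theorem [20] that time-optimal trajectories of planar analytic control systems can locally be taken to have boundedly many arcs. An algorithm needs a computable bound, and we derive one by a direct second-variation argument. The final step of the algorithm uses the decision procedure of Sertöz, Ouaknine, and Worrell [18], which builds on Huber and Wüstholz [6].

The negative half (Theorem 3) is a reduction from Hilbert's tenth problem. Encoding a Diophantine equation in an oscillating function of one variable is an idea of Richardson [16] (see also [9]). We also use the representation of submodular pairwise costs by cuts, familiar from Ishikawa [7]. The difficulty is that piecewise polynomials do not oscillate infinitely often. We show that the order on $\mathbb R^3$ can supply the oscillation. Cross-sections of a lower set can be linked in a closed ring, which forces the boundary of a near-optimal lower set to repeat a prescribed pattern arbitrarily many times.

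Section 2 fixes the notation. Section 3 treats the bivariate case and Sect. 4 treats three or more dimensions. Section 5 draws the consequences for discretization, and Sect. 6 contains final remarks. The proofs are collected in the appendix.

## 2 Notation and definitions

The outcome set is a box $X\subset\mathbb R^m$ with rational corners, ordered coordinatewise. Finitely many rational breakpoints on each axis divide $X$ into *cells*. A *spline* is a function that agrees, in the interior of each cell, with a polynomial having rational coefficients. It need not be continuous. A spline is given to an algorithm by its breakpoints and coefficients.

A set $Y\subseteq X$ is a *lower set* if $\mathbf x\in Y$, $\mathbf y\in X$, and $\mathbf y\le\mathbf x$ imply $\mathbf y\in Y$. Lower sets are Lebesgue measurable. For probability densities $f$ and $g$, put $\sigma=g-f$. We say that $f$ *first-order dominates* $g$ if

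$$J(Y):=\int_Y\sigma\ \ge\ 0\qquad\text{for every lower set }Y. \tag{1}$$

**Example 1** On $[0,1]^2$, let $f=1$ and $g(x,y)=\frac34+xy$. Then $J$ is minimized by $Y=\{xy\le\frac14\}$, and its minimum is $-\frac3{64}-\frac{\ln2}{16}$. Thus the minimum can be transcendental even for very simple densities.

We use three known results.

**(F1)** *Semialgebraic geometry* [2]. Sets defined by first-order formulas over the real field are semialgebraic. They admit cylindrical decompositions into finitely many connected analytic manifolds. The number of pieces has a computable bound that depends on the formula but not on the values of its real parameters. If the coefficients are algebraic, the decomposition and an algebraic point in each piece can be computed.

**(F2)** *Periods* [18, Corollary 1.0.12]. A 1-period is the integral of a rational differential on a possibly reducible curve over $\overline{\mathbb Q}$, along a chain that avoids the poles and has algebraic endpoints. There is an algorithm that decides whether a given 1-period is algebraic and, if so, computes it. In particular, it decides whether the period is zero.

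**(F3)** *Hilbert's tenth problem* [12]. No algorithm decides whether a polynomial with integer coefficients has an integer zero. This remains true for some fixed number of variables and some fixed degree.

## 3 The bivariate case

### 3.1 A finite characterization

A *frontier* of a rectangle is a continuous path from its upper left to its lower right corner, along which $x$ never decreases and $y$ never increases. Up to a null set, every lower set is the region below a frontier. We also describe a frontier by its non-increasing height function $h$, whose jumps are the vertical segments.

A *simple piece* is a horizontal segment, a vertical segment, or a strictly decreasing arc in a closed cell whose polynomial is nonzero and vanishes on the arc.

**Theorem 1** *There is a computable function $N$ with the following property. If $m=2$ and $\sigma$ is a spline with $n$ cells and degree at most $d$, then $J$ attains its minimum at a frontier consisting of at most $nN(d)$ simple pieces. In particular, it suffices to check (1) for such frontiers.*

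The point is to exclude long staircases. We show that, with boundedly many exceptions, each vertical step of an optimal frontier meets one of a bounded number of non-decreasing curves. A frontier cannot return to such a curve after passing it.

### 3.2 A checking algorithm

By (F1), we can cut the $x$-axis at finitely many algebraic points, including all breakpoints, with the following property. Between consecutive cuts, the zero set of each nonzero cell polynomial within its closed cell is a disjoint union of graphs of analytic functions, each constant or strictly monotone. We extend the strictly decreasing functions continuously to their closed intervals and call them *branches*. Let $N'$ be $nN(d)$ plus the number of cuts.

By Theorem 1, some optimal height function is described by points $x_0\le\dots\le x_k$ with $k\le N'$. On each interval $(x_{i-1},x_i)$ its graph stays in one closed cell, and it equals either a constant $y_i$ or a branch. A *pattern* records $k$ and, for each interval, the cell and the branch, if there is one. There are finitely many patterns. For each pattern, the parameters $(x_i,y_i)$ that give a non-increasing height function form a semialgebraic set.

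**Algorithm 1** Exact bivariate check

- **Step 0:** Compute the branches and list the patterns.
- **Step 1:** Partition the parameter set of each pattern into connected analytic manifolds.
- **Step 2:** On each manifold, compute the set of critical points of the restriction of $J$. Decompose this set as in (F1) and select an algebraic point in each piece.
- **Step 3:** Determine the sign of $J$ at each selected point. Return FALSE if some value is negative, and TRUE otherwise.

Although $J$ is transcendental, its gradient in the parameters is semialgebraic. This is what makes Step 2 possible.

**Theorem 2** *For bivariate spline densities $f$ and $g$, every step of Algorithm 1 is effective, and the algorithm returns TRUE if and only if $f$ first-order dominates $g$.*

The univariate case follows by adding an independent uniform coordinate.

## 4 Three or more dimensions

We first describe a minimization problem over seven planar sets whose optimal value oscillates. We then realize it with lower sets in $\mathbb R^3$, and finally combine several copies to encode an equation.

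### 4.1 A ring of planar sets

Let $\mathcal P$ be the set of 1-periodic functions that vanish at the integers and agree on $[0,1]$ with a rational polynomial. It is closed under products and rational linear combinations. A *ring* is specified by:

- a rational polynomial $\alpha$ that is strictly increasing on $[0,1]$ and fixes $0$, $\frac12$, and $1$;
- a function $\Phi\in\mathcal P$ with Lipschitz constant at most $\frac12$;
- a monomial $w(r)=cr^k$ with rational $c>0$ and $k\ge1$.

For $a,b\in[0,1]$, define

$$\mu(a)=\frac a{1+a},\quad T(a,b)=(\mu(a),\mu(b)),\quad s(a)=\frac1{1/a+\Phi(1/a)},\quad \omega(a)=w(\alpha^{-1}(a)),$$

with $s(0)=0$. The map $\mu$ increases $1/a$ by one. Hence the increasing function $s$ commutes with $\mu$. It also fixes $\frac12$ and $1$. For $t>0$, put

$$S_t=\{(a,b): t\le a\le1,\ 0\le b\le s(a)\},\qquad\text{so that}\qquad TS_t=S_{\mu(t)}\cap\{a\le\tfrac12\}.$$

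Let $R_0=\dots=R_4=[0,1]^2$, $R_5=[0,\frac12]\times[0,1]$, and $R_6=[0,\frac12]^2$. A *configuration* is a tuple $A=(A_0,\dots,A_6)$ such that each $A_i\subseteq R_i$ is closed within $R_i$ under increasing $a$ and decreasing $b$, and

$$A_0\cap R_6\subseteq A_6. \tag{2}$$

Let $a_i(b)$ be the left end of the row of $A_i$ at height $b$, or the right end of $R_i$ if the row is empty. Let $b_i(a)$ be the top of the column of $A_i$ at $a$, or $0$ if the column is empty.

Put $D_i(u,v)=u-v$ for $1\le i\le4$ and $D_i(u,v)=u-v-uv$ for $i=5,6$. Let $\beta(a)=2(2a)^e(1+a\Phi(1/a))$, where $e\ge0$ is the degree of the polynomial defining $\Phi$. On $[\frac12,1]$, both $\beta$ and $\beta s$ are rational polynomials, and $\beta\ge1$. The *cost* of a configuration is $E=E_0+\dots+E_7$, where

$$\begin{aligned}
E_0&=\int_{1/2}^1\beta(a)^2\,(b_0(a)-s(a))^2\,da,\\
E_i&=\int D_i(a_{i-1}(b),a_i(b))^2\,db &&(i=1,3,5),\\
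E_i&=\int D_i(b_{i-1}(a),b_i(a))^2\,da &&(i=2,4,6),\\
E_7&=\int_{A_6\setminus A_0}\omega(a)\,da\,db .
\end{aligned}$$

For $1\le i\le6$, the variable of integration has the same range in $R_{i-1}$ and $R_i$, and the integral is over that range.

The term $E_0$ asks $A_0$ to follow one period of the curve $s$. The terms $E_1,\dots,E_6$ ask for $A_6=TA_0$, and $E_7$ charges for the part of $A_6$ that is missing from $A_0$. The pattern therefore tends to copy itself towards the origin. Stopping it at $a=\alpha(r)$ costs approximately

$$V(r)=\int_{\mu(\alpha(r))}^{\alpha(r)}\omega(a)s(a)\,da. \tag{3}$$

**Lemma 1** *Let $0\le r\le\frac12$.*

1. *Every configuration with $A_1\subseteq\{a\ge\alpha(r)\}$ has $E\ge V(r)-16w(r)^2$.*
2. *If $r>0$, some configuration with $A_1=A_2\subseteq\{a\ge\alpha(r)\}$ has $E=V(r)$.*

### 4.2 Placing a ring in three dimensions

Let $I_j=[2j,2j+1]$ for $j=0,1,2,3$. We write, for example, $230$ for the box $I_2\times I_3\times I_0$. A ring occupies the thirteen boxes in Table 1.

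**Table 1** The boxes of a ring

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $W_i$ | 230 | 310 | 301 | 103 | 013 | 031 | 130 |
| $C_i$ | | 330 | 300 | 303 | 003 | 033 | 030 |

Two of these boxes contain comparable points only if they belong to one of the chains

$$\begin{gathered}C_1>W_0>W_6>C_6,\qquad C_1>W_1>C_2,\qquad C_3>W_2>C_2,\\ C_3>W_3>C_4,\qquad C_5>W_4>C_4,\qquad C_5>W_5>C_6.\end{gathered}\tag{4}$$

The six boxes $C_i$ are arranged as the standard example of a partial order that embeds in three dimensions but not in two [5].

We read a coordinate $x\in I_3$ as $a=\alpha(7-x)$ and a coordinate $x\in I_0$ as $b=x$. Let $\mathrm{pr}_i$ return the pair $(a,b)$ read from the positions where $W_i$ has the digits 3 and 0. We cut $W_i$ down to the points with $\mathrm{pr}_i\in R_i$, and $C_i$ down to the points with $\mathrm{pr}_{i-1}\in R_{i-1}$ and $\mathrm{pr}_i\in R_i$. The results are rational boxes because $\alpha(\frac12)=\frac12$. Let $\mathcal B$ be their union.

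**Lemma 2** *For each ring, one can compute a spline $\sigma$ supported on $\mathcal B$ and a rational number $\kappa$ such that the following hold for $0\le r\le\frac12$.*

1. *If a lower set $Y\subseteq\mathbb R^3$ contains no point of $\mathcal B$ with $x_1>7-r$, then $\kappa+\int_Y\sigma\ge V(r)-16w(r)^2$.*
2. *If $r>0$, there is a set $Y\subseteq\mathcal B\cap\{x_1\le7-r\}$, lower relative to $\mathcal B$, with $\kappa+\int_Y\sigma=V(r)$.*

### 4.3 Encoding a Diophantine equation

For $e\ge2$, let $\Theta_e(\xi)=(\{\xi\}(1-\{\xi\}))^e$, where $\{\xi\}$ is the fractional part of $\xi$. Both $\Theta_e$ and its derivative belong to $\mathcal P$. An *oscillating sum* is a finite sum

$$F(x)=\sum_i q_i(x)\,\Theta_{e_i}(\psi_i(x)),$$

where $q_i,\psi_i\in\mathbb Q[x]$ and each $\psi_i$ is nonconstant with a positive leading coefficient.

**Lemma 3** *From $P\in\mathbb Z[z_1,\dots,z_\ell]$, one can compute an oscillating sum $F$ with the following properties. If $P$ has no integer zero, then $F(x)\ge1$ for all $x\ge1$. If $P$ has an integer zero, then $F(x)\le-\frac12$ for arbitrarily large $x$.*

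Finitely many rings and one polynomial suffice to imitate any oscillating sum.

**Lemma 4** *From an oscillating sum $F$, one can compute finitely many rings, with functions $V_j$ and $w_j$, a rational polynomial $U$ with $U(0)=0$, an integer $K\ge1$, and a rational $\delta\in(0,\frac12]$ such that*

$$\Big|\sum_jV_j(r)-U(r)-r^KF(1/r)\Big|+16\sum_jw_j(r)^2\le\frac{r^K}4\qquad(0<r\le\delta). \tag{5}$$

It remains to give all the rings the same value of $r$. One additional box, placed below them, achieves this.

**Theorem 3** *Fix $m\ge3$ and an integer $\nu\ge0$. From $P\in\mathbb Z[z_1,\dots,z_\ell]$, one can compute a spline density $g$ on $[0,1]^m$, of class $C^\nu$ and with $\frac12\le g\le\frac32$, such that the uniform density first-order dominates $g$ if and only if $P$ has no integer zero.*

*Consequently, first-order dominance between spline densities in dimension $m$ is undecidable. This remains true for the pairs just described when the degree and the number of cells of $g$ are bounded by a suitable constant depending only on $\nu$.*

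The polynomials can be traded for additional dimensions.

**Corollary 1** *In some fixed dimension, first-order dominance is undecidable for finite mixtures, with rational weights, of uniform distributions on full-dimensional rational polytopes.*

## 5 Application to the assessment of dominance by discretization

Divide each side of $X$ into $2^k$ equal intervals. The *level-$k$ check* tests finite first-order dominance between the masses that $f$ and $g$ assign to the resulting boxes. For $m=2$, this is the procedure of [15, Sect. 5].

If $f$ dominates $g$, every level passes. Otherwise, all sufficiently high levels fail. We call a level *sufficient* for $(f,g)$ if its verdict is correct.

**Corollary 2** *For spline densities in dimension $m$, a sufficient level can be computed from $(f,g)$ if and only if $m\le2$. For $m\ge3$, the pairs in which $f$ dominates $g$ are not recursively enumerable.*

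The second statement concerns certificates. For finite distributions, dominance always has a short proof in the form of a list of diminishing transfers [15, Theorem 1]. For trivariate spline densities, no sound system of finite, mechanically verifiable certificates covers all cases of dominance.

## 6 Final remarks

Our results concern exact dominance. In every dimension, the level-$k$ problem approximates $\inf J$ within $m2^{-k}\operatorname{vol}(X)\sup|\sigma|$, as shown in the proof of Corollary 2. Checking up to a stated tolerance therefore remains possible. Theorem 3 shows that from three dimensions onwards the tolerance cannot be removed, because the size of a violation has no computable positive lower bound in terms of the data.

We claim no useful running time for Algorithm 1, and we have not tried to make the constants in Theorem 3 and Corollary 1 small. We do not know whether trivariate dominance is decidable for densities given by a single polynomial, or for mixtures of uniform distributions on polytopes. The question in [15] of an exactly linear running time for finite multivariate distributions is not settled here.

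## A Proofs

The proofs follow the order of the statements. We begin with an auxiliary lemma for Theorem 1.

For a real polynomial $\tau(x,y)$, put $G(x,y)=\int_0^y\tau(x,\eta)\,d\eta$. Call $x$ *regular* if $\tau(x,\cdot)$ has no multiple real zero and has no two distinct real zeros at which $G(x,\cdot)$ takes the same value.

**Lemma A1** *Let $\tau$ have degree at most $d$, and let $\Gamma$ be a frontier of a rectangle that minimizes the integral of $\tau$ below it.*

1. *Near any of its points at which $\tau\ne0$, the frontier $\Gamma$ consists of at most two axis-parallel segments.*
2. *If all but finitely many $x$ are regular, then $\Gamma$ has at most $N_1(d)$ maximal vertical segments, where $N_1$ is computable.*

*Proof of Lemma A1* A short subpath around a point with $\tau\neq0$ spans a rectangle on which $\tau$ has constant sign. Either this rectangle is degenerate, or the unique optimal subpath runs along two of its sides. This proves part 1.

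For part 2, call an interval $[y^-,y^+]$ with $y^-<y^+$ a *hump* at $x$ if

$$G(x,y^-)=G(x,y^+)\le G(x,\eta)\qquad\text{for all }\eta\in[y^-,y^+].$$

Call it *stable* if also $\Delta:=G_x(x,y^+)-G_x(x,y^-)\ge0$.

*Vertical segments are stable humps.* Let $\{x\}\times[y^-,y^+]$ be a maximal vertical segment of $\Gamma$, where $x$ is regular and interior to the horizontal range of the rectangle. Up to a constant, the objective is $\int G(\xi,h(\xi))\,d\xi$. For $\eta\in[y^-,y^+]$, we may replace $h$ by $\eta$ on $(x,x+\varepsilon)$ or on $(x-\varepsilon,x)$. Letting $\varepsilon\to0$ gives $G(x,\eta)\ge G(x,y^-)$ and $G(x,\eta)\ge G(x,y^+)$. Hence the segment is a hump.

The first replacement, with $\eta=y^+$, now gives

$$0\le\frac{\Delta\varepsilon^2}2+O(\varepsilon^3)+\int_x^{x+\varepsilon}\!\int_{h(\xi)}^{y^-}\tau(\xi,\eta)\,d\eta\,d\xi.$$

If $\tau(x,y^-)\ne0$, the last term vanishes for small $\varepsilon$ by part 1. Otherwise, regularity and the hump property give $\tau_y(x,y^-)>0$. Near $(x,y^-)$, for $\xi\ge x$ and $\eta\le y^-$, we then have $\tau(\xi,\eta)\le c_1(\xi-x)-c_2(y^--\eta)$ with $c_1,c_2>0$. The inner integral is therefore at most $c_1^2(\xi-x)^2/(2c_2)$, and the last term is bounded above by $O(\varepsilon^3)$. In both cases $\Delta\ge0$.

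*Minimal stable humps.* Fix a regular $x$ and a stable hump. Consider the infimum of the lengths of the stable humps contained in it. If this infimum is positive, it is attained by compactness, and we obtain an inclusion-minimal stable hump. If it is zero, a sequence of stable humps shrinks to a point. Each of them contains one of the finitely many local maxima of $G(x,\cdot)$, and $\Delta/(y^+-y^-)$ tends to $\tau_x$. The limit point thus satisfies

$$\tau=0,\qquad\tau_y<0,\qquad\tau_x\ge0. \tag{6}$$

In the interior of a minimal stable hump, $G(x,\cdot)$ strictly exceeds its value at the ends. Otherwise the hump would split into two humps whose values of $\Delta$ sum to its own, and one of them would be stable. Moreover, a minimal stable hump has $\Delta=0$, since otherwise raising the level slightly would give a smaller stable hump.

The interior of a minimal stable hump is thus a component of a set $\{G(x,\cdot)>c\}$. Such components are nested or disjoint, so distinct minimal stable humps have disjoint interiors. Each contains a local maximum, and hence there are at most $d$ of them.

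*Dependence on $x$.* The points satisfying (6) and the minimal stable humps are defined by first-order formulas that depend only on $d$, with the coefficients of $\tau$ as parameters. By (F1), we can remove a computably bounded number of values of $x$, including the irregular ones, with the following result. Over each remaining interval, these points and the ends of these humps are given by a computably bounded number of differentiable functions, each with a derivative of constant sign.

A function tracing points of type (6) has derivative $-\tau_x/\tau_y\ge0$. For a minimal stable hump, differentiating $G(x,y^+(x))=G(x,y^-(x))$ and using $\Delta=0$ gives

$$\tau(x,y^+)\frac{dy^+}{dx}=\tau(x,y^-)\frac{dy^-}{dx},\qquad\text{where }\ \tau(x,y^+)\le0\le\tau(x,y^-).$$

If both derivatives were negative, $\tau$ would vanish at both ends, contrary to regularity. Hence at least one end is non-decreasing.

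Apart from boundedly many exceptions, every maximal vertical segment of $\Gamma$ therefore meets one of boundedly many graphs of non-decreasing functions. Each graph meets at most two such segments, because among any three of them the last lies strictly below the first. □

*Proof of Theorem 1* Frontiers parametrized by $x-y$ are uniformly Lipschitz. They form a compact family on which $J$ is continuous, so an optimal frontier exists. It splits into at most $n$ subpaths, each within one closed cell. Each subpath is optimal in the rectangle spanned by its ends and may be replaced by any other optimal frontier of that rectangle. It therefore suffices to treat a single polynomial $\sigma$ on a rectangle. If $\sigma=0$, two segments suffice, so assume $\sigma\ne0$.

Fix $x$. We claim that $x$ is irregular for $\sigma+\varepsilon$ for only finitely many $\varepsilon$. A multiple zero requires $-\varepsilon$ to be a critical value of $\sigma(x,\cdot)$. Suppose that the second condition failed for infinitely many $\varepsilon$. By (F1), on some interval there would be differentiable functions $y^-(\varepsilon)<y^+(\varepsilon)$, both zeros of $\sigma(x,\cdot)+\varepsilon$, with

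$$\int_{y^-(\varepsilon)}^{y^+(\varepsilon)}(\sigma(x,\eta)+\varepsilon)\,d\eta=0.$$

Differentiation gives $y^+-y^-=0$, a contradiction. This proves the claim.

The semialgebraic set of irregular pairs $(x,\varepsilon)$ thus has dimension at most one. For all but finitely many $\varepsilon$, Lemma A1 consequently applies to $\sigma+\varepsilon$, and it also applies with the coordinates interchanged. An optimal frontier $\Gamma_\varepsilon$ then has at most $2N_1(d)$ maximal axis-parallel segments. By part 1 of the lemma, the remaining subpaths lie in the zero set of $\sigma+\varepsilon$.

Let $\varepsilon\to0$ along a sequence for which the frontiers and their division points converge. The limit is optimal for $\sigma$. It consists of at most $4N_1(d)+1$ parts, each an axis-parallel segment or a monotone path in $\{\sigma=0\}$.

Finally, take a cylindrical decomposition of $\{\sigma=0\}$ in which the graphs are constant or strictly monotone. Over each open interval of the decomposition, a monotone path in this set stays on one graph. Each part therefore splits into a computably bounded number of simple pieces. □

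*Proof of Theorem 2* The integral of $\sigma(x,\cdot)$ from the bottom of $X$ to height $y$ is a rational polynomial in $(x,y)$ on each cell. For a fixed pattern, we thus have

$$J=\sum_i\int_{x_{i-1}}^{x_i}G_i(x,h(x))\,dx \tag{7}$$

with known polynomials $G_i$. Extend each branch continuously by constants outside its interval. Then (7) is a continuously differentiable function of all the parameters. Its partial derivatives are sums of polynomials and of terms $\pm G_i(x_j,\zeta(x_j))$, where $\zeta$ is a branch. They are semialgebraic with algebraic coefficients, so Steps 0–2 are effective by (F1).

Each piece of a critical set is a connected manifold along which the derivative of $J$ vanishes. Hence $J$ is constant on it. By Theorem 1, a global minimizer belongs to the parameter set of some pattern, and it is a critical point on the manifold that contains it. The minimum of $J$ is therefore attained at a selected point. Conversely, every selected point describes a lower set.

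At a selected point, each term of (7) is the integral of a polynomial differential along an arc of an algebraic curve with algebraic endpoints. Lifting the arcs to the normalizations of these curves represents $J$ as a 1-period. By (F2), we can decide whether it is zero. If it is not, numerical integration with increasing accuracy determines its sign. □

*Proof of Lemma 1* Since $E\ge0$, the case $r=0$ is trivial. Let $t=\alpha(r)\in(0,\frac12]$ and $\Omega=S_{\mu(t)}\setminus S_t$. Then $V(r)=\int_\Omega\omega$, and $\omega\le w(r)$ on $\Omega$. Write $T=T_2T_1$, where $T_1$ applies $\mu$ to $a$ and $T_2$ applies it to $b$. Note that

$$D_5(u,v)=D_6(u,v)=(1+u)(\mu(u)-v).$$

For part 2, take $A_0=\dots=A_4=S_t$, $A_5=T_1S_t$, and $A_6=TS_t$. Then (2) holds, $E_0=\dots=E_6=0$, and $A_6\setminus A_0=\Omega$.

For part 1, put $\Lambda=E_0+\dots+E_6$. By the Cauchy–Schwarz inequality, each of the sets

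$$S_{1/2}\setminus A_0,\qquad A_{i-1}\triangle A_i\ \ (1\le i\le4),\qquad (T_1A_4)\triangle A_5,\qquad (T_2A_5)\triangle A_6$$

has area at most $\sqrt\Lambda$. Neither $T_1$ nor $T_2$ increases area, so $(TA_0)\triangle A_6$ has area at most $6\sqrt\Lambda$. Hence

$$B=(S_{1/2}\setminus A_0)\cup(TA_0\setminus A_6)\cup(A_0\setminus A_1)$$

has area at most $8\sqrt\Lambda$.

The set $\Omega$ corresponds to $1/t<1/a\le1/t+1$. For each $\mathbf p\in S_{\mu(t)}$, exactly one of $\mathbf p,T\mathbf p,T^2\mathbf p,\dots$ therefore lies in $\Omega$. Call it $\pi(\mathbf p)$. On each of finitely many strips, $\pi$ is a power of $T$. Since $T$ increases neither area nor $\omega$, the map $\pi$ increases neither the area of a set nor the integral of $\omega$ over it.

Let $\mathbf q\in\Omega\setminus\pi(B\cap S_{\mu(t)})$. Write $\mathbf q=T^n\mathbf p$ with $\mathbf p\in S_{1/2}$. None of $\mathbf p,T\mathbf p,\dots,T^n\mathbf p$ belongs to $B$. Thus $\mathbf p\in A_0$. Also $\mathbf q\notin A_0$, because $\mathbf q\notin A_1$. The first point of this orbit outside $A_0$ belongs to $TA_0$, and hence to $A_6$. It follows that $\mathbf q$ is the image under $\pi$ of a point of $A_6\setminus A_0$. Consequently,

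$$E=\Lambda+E_7\ge\Lambda+V(r)-8w(r)\sqrt\Lambda\ge V(r)-16w(r)^2.\qquad\square$$

*Proof of Lemma 2* For a configuration $A$, let $Y(A)\subseteq\mathcal B$ consist of:

- the points of $W_i$ with $\mathrm{pr}_i\in A_i$;
- for odd $i$, the points of $C_i$ with $\mathrm{pr}_{i-1}\in A_{i-1}$ *and* $\mathrm{pr}_i\in A_i$;
- for even $i$, the points of $C_i$ with $\mathrm{pr}_{i-1}\in A_{i-1}$ *or* $\mathrm{pr}_i\in A_i$.

Moving downwards within a box, or along a chain in (4), can only increase the relevant coordinate $a$ and decrease the relevant coordinate $b$. Using (2) for the first chain, we see that $Y(A)$ is a lower set relative to $\mathcal B$.

We next construct $\sigma$ and $\kappa$ such that

$$E(A)=\kappa+\int_{Y(A)}\sigma\qquad\text{for every configuration }A. \tag{8}$$

At first we measure volume in the coordinates $a$ and $b$. Let $\varphi=D_i^2$, and let $\bar u,\bar v$ be the upper ends of the ranges of its arguments. Then

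$$\varphi(u,v)=\varphi(\bar u,\bar v)-\int_u^{\bar u}\varphi_u(\cdot,\bar v)-\int_v^{\bar v}\varphi_v(\bar u,\cdot)+\int_u^{\bar u}\!\!\int_v^{\bar v}\varphi_{uv}.$$

For $i\le4$ we have $\varphi_{uv}=-2$. For $i=5,6$ we have $\varphi_{uv}=-2(1+2D_i)\le0$, because $u\ge0$ and $v\le\frac12$.

For odd $i$, integrating this identity over $b$ expresses $E_i$ as the sum of a rational constant, polynomial integrals over $A_{i-1}$ and $A_i$, and the integral of $\varphi_{uv}$ over $Y(A)\cap C_i$. For even $i$, integrating over $a$ gives the same expression with each of the three sets replaced by its complement. Passing back to the sets changes the constant and reverses the signs.

Furthermore, $E_0$ is a rational constant plus the integral of $2\beta(\beta b-\beta s)$ over $A_0\cap\{a\ge\frac12\}$. By (2), we have $E_7=\int_{A_6}\omega-\int_{A_0\cap R_6}\omega$.

Place each integrand over $A_i$ on the box $W_i$, constant in the remaining coordinate, whose range has length one. This gives (8), with $\sigma\le0$ on $C_i$ for odd $i$ and $\sigma\ge0$ on $C_i$ for even $i$. To return to ordinary volume, multiply by $\alpha'(7-x)\ge0$ for each coordinate $x\in I_3$. Since $\omega(\alpha(7-x))=w(7-x)$, the result is a spline.

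Part 2 now follows from part 2 of Lemma 1. Indeed, in the boxes with first digit 3, membership of $Y(A)$ requires $\mathrm{pr}_1\in A_1$ or $\mathrm{pr}_2\in A_2$, and both projections read $a$ from $x_1$.

For part 1, let $z\in[0,1]$. Let $A_i(z)$ be the cross-section of $Y\cap W_i$ at offset $z$ in the remaining coordinate. These sets form a configuration $A(z)$ with $A_1(z)\subseteq\{a\ge\alpha(r)\}$. By (4), the set $Y\cap C_i$ is contained in $Y(A(z))\cap C_i$ for odd $i$ and contains it for even $i$. The signs of $\sigma$ give

$$\int_{Y\cap C_i}\sigma\ge\int_{Y(A(z))\cap C_i}\sigma\qquad(1\le i\le6).$$

On $W_i$, the integral over $Y$ equals the average over $z$ of the integral over $Y(A(z))$. Thus $\kappa+\int_Y\sigma\ge\inf_zE(A(z))$, and Lemma 1 applies. □

*Proof of Lemma 3* For $x\ge1$ and $0\le j\le\ell$, write $x^{2^j}=u_j+\theta_j$, where $u_j$ is a nearest integer. For $1\le j\le\ell$, the number

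$$z_j=2x^{2^{j-1}}\theta_{j-1}-\theta_{j-1}^2-\theta_j \tag{9}$$

equals $u_j-u_{j-1}^2$ and is therefore an integer. Let $Q(x,\theta)$ be the polynomial obtained by substituting (9) into $2P^2-1$. Choose $M\ge1$ and $e\ge2$, depending only on $\ell$ and $\deg P$, such that $Q$ has degree at most $M$ in $x$ and at most $2e$ in $\theta$.

Let $L(\xi)=(\xi(1-\xi))^e$. Its translates by rational numbers in $(0,1)$ span the univariate polynomials of degree at most $2e$. The powers $(\mathbf v\cdot\theta)^n$, where $\mathbf v$ ranges over positive integer vectors, span the forms of degree $n$. Hence the polynomials of degree at most $2e$ in $\theta$ have a basis of the form $L(c_i+\mathbf v_i\cdot\theta)$, with rational $c_i\in(0,1)$ and positive integer vectors $\mathbf v_i$. By linear algebra, we compute

$$Q(x,\theta)=\sum_iq_i(x)\,L(c_i+\mathbf v_i\cdot\theta),\qquad\deg q_i\le M.$$

Put $\psi_i(x)=c_i+\sum_jv_{ij}x^{2^j}$ and $F_0=\sum_iq_i\,\Theta_e(\psi_i)$. Choose a rational $\varepsilon>0$ such that $\max_j|\theta_j|\le\varepsilon$ implies $0<c_i+\mathbf v_i\cdot\theta<1$ for all $i$. In that case $F_0(x)=Q(x,\theta)$. Choose an integer $C$ with $1+\sum_i|q_i(x)|\le Cx^M$ for $x\ge1$, and set

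$$F(x)=F_0(x)+Cx^M(2/\varepsilon)^{M+1}\sum_{j=0}^\ell\Theta_{M+1}\big(x^{2^j}\big).$$

Note that $(|\theta_j|/2)^{M+1}\le\Theta_{M+1}(x^{2^j})\le|\theta_j|^{M+1}$.

Suppose that $P$ has no integer zero. If some $|\theta_j|>\varepsilon$, then $F\ge F_0+Cx^M\ge1$. Otherwise $F\ge2P(z)^2-1\ge1$.

Suppose instead that $P(z)=0$ for an integer vector $z$. Take a large integer $u_0$ and define $u_j=u_{j-1}^2+z_j$, $x=u_\ell^{1/2^\ell}$, and $\theta_j=x^{2^j}-u_j$. Then $\theta_\ell=0$ and

$$\theta_{j-1}=\frac{z_j+\theta_j}{x^{2^{j-1}}+u_{j-1}}.$$

As $u_0\to\infty$, we have $x\to\infty$ and $\theta_j=O(1/x)$ for all $j$. Eventually the $u_j$ are the nearest integers, and $F(x)=-1+O(1/x)$. □

*Proof of Lemma 4* Let $M$ bound the degrees of the $q_i$. We treat each term $q\,\Theta(\psi)$ of $F$ separately, using a common large $K$ specified below. Let $p=\deg\psi$. All estimates refer to $r\downarrow0$.

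*Choice of $\alpha$.* We have $1/\psi(1/r)=\lambda r^p(1+O(r))$ with rational $\lambda>0$. Let $\alpha_0$ be the Taylor polynomial of this function of degree $n=2p+M$. We seek $\alpha$ with $\alpha(0)=0$ and $\alpha'=\alpha_0'+r^nv(r)$.

There is a continuous $v$, zero near the origin, for which $\alpha'/r^{p-1}$ is positive on $[0,1]$ and $\alpha'$ has integral $\frac12$ over each half of $[0,1]$. Approximate $v$ uniformly by a rational polynomial, and restore the two integrals by adding a small rational affine function to it. Positivity is preserved. A suitable rational polynomial $\alpha$ therefore exists and can be found by enumeration. It satisfies $1/\alpha(r)=\psi(1/r)+O(r^{M+1})$.

Since $\Theta$ is Lipschitz, the function $H(r)=r^Kq(1/r)\,\Theta(1/\alpha(r))$ differs by $O(r^{K+1})$ from the corresponding term of $r^KF(1/r)$. Differentiating it and expanding the rational factors gives

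$$H'(r)=\sum_{e=K-M-p-1}^{K-1}r^e\,\Psi_e(1/\alpha(r))+O(r^K),\qquad\Psi_e\in\mathcal P. \tag{10}$$

*The contribution of one ring.* Consider a ring $(\alpha,\Phi,cr^k)$. Put $t=\alpha(r)$, $t_+=\mu(t)$, $r_+=\alpha^{-1}(t_+)$, and $\phi=\Phi(1/t)=\Phi(1/t_+)$. By (3),

$$V'(r)=c\left(\frac{r^k\,t\,t'}{1+t\phi}-\frac{r_+^k\,t_+\,t_+'}{1+t_+\phi}\right)=c\sum_{j\ge0}(-\phi)^jB_j(r),$$

where $B_j=r^kt^{j+1}t'-r_+^kt_+^{j+1}t_+'$.

Write $\alpha=\lambda\gamma^p$, where $\gamma(r)=r+O(r^2)$ is a convergent power series with rational coefficients. Then $\gamma(r_+)=\gamma(r)(1+t)^{-1/p}$. Hence $r_+$ and all the $B_j$ are also convergent power series with rational coefficients, and $r_+/r=1-t/p+O(r^{p+1})$. Since $t_+=t/(1+t)$ and $t_+'=t'/(1+t)^2$, we obtain

$$B_j(r)=\big(k+(j+3)p\big)\lambda^{j+3}\,r^{k+(j+3)p-1}\,(1+O(r)).$$

Up to a rational polynomial and an error $O(r^K)$, the function $V'$ is therefore the sum of

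$$-c(k+4p)\lambda^4\,r^{k+4p-1}\,\Phi(1/\alpha(r)) \tag{11}$$

and finitely many terms $r^e\Psi(1/\alpha(r))$ with $e>k+4p-1$ and $\Psi\in\mathcal P$.

*Elimination.* Let $r^e\Psi_e(1/\alpha(r))$ be the lowest nonzero term in (10). For a sufficiently small rational $\varepsilon>0$, the choices

$$k=e-4p+1,\qquad\Phi=-\varepsilon\Psi_e,\qquad c=\frac1{\varepsilon(k+4p)\lambda^4}$$

define a ring for which (11) equals this term. Subtract its derivative $V'$ from (10), set aside the polynomial part, and repeat. After at most $M+p+1$ steps, the derivatives of the chosen rings sum to $H'$ plus a rational polynomial plus $O(r^K)$.

Every exponent used satisfies $k\ge K-M-5p$. Choose $K\ge2(M+5p)+1$ for every term of $F$. Then $k\ge1$, $H(0+)=0$, and $w_j(r)^2=O(r^{K+1})$. Integrate from $0$, sum over the terms of $F$, and collect the polynomial parts in $U$. The left side of (5) is then $O(r^{K+1})$.

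All the constants are computable. They come from Taylor remainders of explicit algebraic functions, tails of geometric series, and bounds on explicit members of $\mathcal P$. We can therefore compute a $\delta$ for which (5) holds. □

*Proof of Theorem 3* Let $m=3$. Apply Lemmas 3, 4, and 2 to obtain rings $j=1,\dots,n$ with splines $\sigma_j$ and constants $\kappa_j$. Translate ring $j$ by $(0,8j,-8j)$. Points of different rings are then incomparable. Add the box

$$Z=[7-\delta,7]\times[0,1]\times[-8n-2,-8n-1].$$

No point of $Z$ lies above a point of a ring. A point of $Z$ lies below a point of a ring exactly when its first coordinate is no larger. For a lower set $Y\subseteq\mathbb R^3$, define

$$\mathcal E(Y)=\sum_j\Big(\kappa_j+\int_Y\sigma_j\Big)+\int_{Y\cap Z}U'(7-x_1)\,d\mathbf x-U(\delta).$$

Suppose that $P$ has no integer zero. Each segment crossing $Z$ parallel to the first axis meets $Y$, up to an endpoint, in $7-\delta\le x_1\le7-r$ for some $r\in[0,\delta]$. The integral of $U'(7-x_1)$ over this part is $U(\delta)-U(r)$. Moreover, $Y$ contains no ring point with $x_1>7-r$. Apply part 1 of Lemma 2 for each segment and average over the segments. This gives

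$$\mathcal E(Y)\ge\inf_{0\le r\le\delta}\Big(\sum_jV_j(r)-16\sum_jw_j(r)^2-U(r)\Big).$$

The expression in parentheses is zero at $r=0$. For $r>0$ it is at least $\frac34r^K$, by (5) and Lemma 3. Hence $\mathcal E(Y)\ge0$ for every lower set $Y$.

Suppose that $P$ has an integer zero. Choose $r\in(0,\delta]$ with $F(1/r)\le-\frac12$. Take the union of $Z\cap\{x_1\le7-r\}$ and the sets from part 2 of Lemma 2. This union is a lower set relative to $Z$ and the rings. The lower set $Y$ that it generates in $\mathbb R^3$ therefore satisfies

$$\mathcal E(Y)=\sum_jV_j(r)-U(r)\le-\tfrac14r^K<0.$$

*Removing the constant.* Add a unit cube strictly below all the boxes, with constant density $\mathcal E(\emptyset)$. Add another strictly above all of them, with constant density $-\mathcal E(\mathbb R^3)$. Let $\sigma$ be the sum of these two densities, the $\sigma_j$, and the density $U'(7-x_1)$ on $Z$. Then $\sigma$ is a spline with $\int\sigma=0$. For a lower set $Y$, there are three cases.

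- If $Y$ meets the upper cube, then $\int_Y\sigma$ is a non-negative multiple of $\mathcal E(\mathbb R^3)$.
- If $Y$ meets $Z$ or a ring but not the upper cube, then $\int_Y\sigma=\mathcal E(Y)$.
- Otherwise, $\int_Y\sigma$ is a non-negative multiple of $\mathcal E(\emptyset)$.

The violating set constructed above belongs to the second case. Thus $\int_Y\sigma\ge0$ for all lower sets if and only if $P$ has no integer zero.

*Smoothing.* Enclose the support of $\sigma$ in a rational box. For each axis, choose an increasing spline bijection $\chi_i$ from $[0,1]$ onto the corresponding side, taking its breakpoints to those of $\sigma$. On each piece $[u,v]$, let its derivative be a positive multiple of $((x-u)(v-x))^{\nu+1}$. Put

$$\tilde\sigma(\mathbf x)=\sigma(\chi_1(x_1),\chi_2(x_2),\chi_3(x_3))\prod_{i=1}^3\chi_i'(x_i).$$

This spline vanishes to order $\nu+1$ on all cell boundaries, so it is of class $C^\nu$. The change of variables preserves lower sets and their integrals. For a sufficiently small rational $\varepsilon>0$, the density $g=1+\varepsilon\tilde\sigma$ is as required.

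For $m>3$, let $g$ be constant in the additional coordinates. Sections of lower sets are lower sets, as are cylinders over lower sets, so the answer is unchanged.

*Size of the construction.* In Lemma 3, the polynomials $\psi_i$, the exponents, and $M$ depend only on $\ell$ and $\deg P$. The same is then true of $K$ and the polynomials $\alpha$ in Lemma 4. The number of elimination steps is bounded, and each step multiplies the largest degree among the $\Psi_e$ by at most $K$. Hence the degree and the number of cells of $g$ are bounded in terms of $\ell$, $\deg P$, and $\nu$. The undecidability statements follow from (F3). □

*Proof of Corollary 1* Take the trivariate instances of Theorem 3, with degree at most a fixed $d$. Separating the monomials by sign on each cell gives $g-1=c(g_0-f_0)$. Here $c>0$ is rational, and $f_0$ and $g_0$ are densities that are non-negative rational combinations of monomials restricted to cells. The uniform density dominates $g$ if and only if $f_0$ dominates $g_0$.

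A monomial $x_{j_1}\cdots x_{j_e}$ on a cell is the marginal of Lebesgue measure on a polytope in $\mathbb R^{3+d}$. This polytope is defined by requiring $\mathbf x$ to lie in the cell, $0\le z_i\le x_{j_i}$ for $i\le e$, and $0\le z_i\le1$ for $i>e$. Lift $f_0$ and $g_0$ in this way, and translate the lift of $f_0$ by one in every coordinate $z_i$. Call the resulting distributions $\hat f$ and $\hat g$.

If $\hat f$ dominates $\hat g$, then the marginal $f_0$ dominates $g_0$. Conversely, suppose that $f_0$ dominates $g_0$. For a lower set $Y\subseteq\mathbb R^{3+d}$, the set $Y_0=\{\mathbf x:(\mathbf x,1,\dots,1)\in Y\}$ is lower, and

$$\hat f(Y)\le\int_{Y_0}f_0\le\int_{Y_0}g_0\le\hat g(Y).\qquad\square$$

*Proof of Corollary 2* Take the grid boxes to be half-open, closed where needed at the boundary of $X$. A lower set of the grid gives a lower set of $X$. Conversely, the grid boxes meeting a lower set $Y$ form a lower set of the grid. On each grid diagonal in direction $(1,\dots,1)$, at most one box meets $Y$ without being contained in it. There are at most $m2^{k(m-1)}$ such diagonals.

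The minimum of $J$ over the lower sets of the grid therefore exceeds $\inf J$ by at most $m2^{-k}\operatorname{vol}(X)\sup|\sigma|$. Hence dominance fails if and only if some level fails, and the non-dominating pairs are recursively enumerable.

For $m\le2$, run Algorithm 1. If it returns TRUE, every level is sufficient. Otherwise, increase $k$ until the level-$k$ check fails.

For $m\ge3$, either a computable sufficient level or an enumeration of the dominating pairs would make dominance decidable. Both are excluded by Theorem 3. □
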